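# A dimension-free Schur–Horn error bound and an exact penalty method for matrix optimization with eigenvalue and diagonal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies optimization over real symmetric matrices in the semidefinite box $0\preceq X\preceq I$, under arbitrary closed constraints on the eigenvalues and on the diagonal. We first prove a quantitative Schur–Horn theorem. If the eigenvalues of $X$ are majorized by $a$, then some matrix with eigenvalues $a$ and the diagonal of $X$ lies within squared Frobenius distance $c(\|a\|_2^2-\|X\|_F^2)$ of $X$, where $c$ is an absolute constant. Next, for objectives with Lipschitz gradient, we give a penalty problem with the same local and global minimizers as the original one. Its threshold depends on neither the dimension nor the constraints. Furthermore, we bound the squared distance to the matrices with a prescribed spectrum and a compatible diagonal by an absolute constant times the $\ell_1$ errors. Finally, when the admissible ordered spectra and diagonals form convex sets, a convex relaxation of the nearest matrix problem is tight up to an absolute factor. We round its solution, with exact eigenvalues and diagonal error at most $\epsilon$, in $\mathrm{poly}(n,1/\epsilon)$ steps of exact linear algebra.

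**Keywords:** Schur–Horn theorem, semidefinite box, error bound, non-Lipschitz penalty, nearest matrix problem.

## 1 Introduction

We study the problem

$$\begin{array}{ll}\min & f(X)\\ \text{s.t.} & \lambda(X)\in\Lambda,\quad \operatorname{diag}(X)\in\mathcal D,\end{array}\tag{1.1}$$

where $X$ is a real symmetric $n\times n$ matrix and $\lambda(X)$ lists its eigenvalues in nonincreasing order. The sets $\Lambda\subseteq\{a:1\ge a_1\ge\dots\ge a_n\ge0\}$ and $\mathcal D\subseteq\Re^n$ are closed, and (1.1) is assumed feasible. The function $f$ has a Lipschitz gradient on the semidefinite box $0\preceq X\preceq I$. After scaling, (1.1) covers the nearest low-rank correlation matrix problem [6], the design of tight frames [19], and inverse eigenvalue problems with a prescribed diagonal [5]. It also allows the linear constraints on ordered eigenvalues considered in [7].

Problem (1.1) is NP-hard, since $\Lambda=\{(1,0,\dots,0)\}$ with a constant diagonal encodes the maximum cut problem. Liu, Lu, Chen and Dai [14] treated a rank constraint in the semidefinite box, with no constraint on the diagonal. They showed that the penalty $\mu\sum_{i>r}\lambda_i^p(X)$ is exact once $\mu$ exceeds the Lipschitz constant of $f$. Both of their applications do constrain the diagonal, and their theory does not cover this.

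What is missing is an error bound for the two constraints together. For rank constraints, Lipschitz error bounds are known for particular sets, including correlation matrices [1, 16]. For general affine constraints, the exponent in [4] is exponentially small. For a prescribed spectrum, the Schur–Horn theorem [10] decides feasibility but gives no distance estimate. Chen and Li [3] proved continuity of order $1/2$ at a fixed matrix, with constants depending on that matrix. For orthogonal projections with constant diagonal, a uniform estimate is the subject of the Paulsen problem [2, 9, 12, 18]. We know of no earlier dimension-free estimate for general spectra.

Write $b\prec a$ when $a$ majorizes $b$. Starting from the relation

$$\lambda(X)=a\iff \lambda(X)\prec a\ \text{ and }\ V(X,a):=\|a\|_2^2-\|X\|_F^2=0,$$

we consider the penalty model

$$\begin{array}{ll}\min\limits_{X,a} & F_\mu(X,a):=f(X)+\mu\big(V(X,a)+V(X,a)^{1/2}\big)\\ \text{s.t.} & \lambda(X)\prec a,\quad a\in\Lambda,\quad\operatorname{diag}(X)\in\mathcal D.\end{array}\tag{1.2}$$

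Its feasible set is convex whenever $\Lambda$ and $\mathcal D$ are. Convexification by majorization appears in [11], and concave quadratic penalties go back to [17]. We obtain the following results.

- Every feasible $(X,a)$ of (1.2) has $X$ within squared distance $c_1V(X,a)$ of a matrix with spectrum $a$ and the same diagonal, where $c_1$ is absolute (Theorem 3.1). Above a threshold depending only on the Lipschitz constants of $f$ and $\nabla f$, problems (1.1) and (1.2) have the same local and global minimizers (Theorem 3.2).

- For $0\preceq X\preceq I$, ordered $a\in[0,1]^n$ and $d\prec a$, the squared distance from $X$ to the matrices with spectrum $a$ and diagonal $d$ is at most an absolute constant times $\|\lambda(X)-a\|_1+\|\operatorname{diag}(X)-d\|_1$ (Theorem 4.1).

- For $f(X)=\|X-C\|_F^2$ and convex $\Lambda,\mathcal D$, one convex program gives the optimal value of (1.1) up to an absolute factor (Theorem 5.1). A penalty method rounds its solution, with diagonal error at most $\epsilon$, in $\mathrm{poly}(n,1/\epsilon)$ steps of exact linear algebra (Theorem 5.2).

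The constants are large and we have not optimized them.

The proof averages a second-order optimality condition over random directions, a device used in [15] for low-rank semidefinite programs. The difficulty here is that the multipliers of the diagonal constraint can be arbitrarily large. We correct each random direction by means of a diagonal matrix. That matrix commutes with the multipliers, which therefore cancel.

Section 2 collects notation and two lemmas. Section 3 establishes exactness, and Section 4 proves the $\ell_1$ error bound. Section 5 treats the nearest matrix problem, and Section 6 gives applications and a sharpness example.

## 2 Notation and preliminaries

Let $\mathcal S^n$ be the space of real symmetric matrices with the trace inner product, and let $\mathcal C:=\{X\in\mathcal S^n:0\preceq X\preceq I\}$. The symbol $\|\cdot\|$ denotes the Frobenius or Euclidean norm, and $[A,B]:=AB-BA$. The diagonal matrix with diagonal $y$ is $\operatorname{Diag}(y)$. Put $L_f:=\max_{\mathcal C}\|\nabla f\|$, and let $L_{\nabla f}$ be a Lipschitz constant of $\nabla f$ on $\mathcal C$. We write $u\lesssim v$ if $u\le cv$ for an absolute constant $c$.

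Throughout, $a\in[0,1]^n$ is nonincreasing. For a nonincreasing $b\in\Re^n$, let

$$S_k:=\sum_{j\le k}(a_j-b_j),\qquad k=0,\dots,n.$$

Then $b\prec a$ means that all $S_k\ge0$ and $S_n=0$. Other vectors are sorted first. Define

$$\mathcal K(a):=\{X\in\mathcal S^n:\lambda(X)\prec a\},\qquad \Omega(a,d):=\{X\in\mathcal S^n:\lambda(X)=a,\ \operatorname{diag}(X)=d\}.$$

The set $\mathcal K(a)$ is a compact convex subset of $\mathcal C$. When $a$ is fixed we write $V(X)$ for $V(X,a)$.

For $X\in\mathcal K(a)$ and $b=\lambda(X)$, summation by parts gives

$$m^T(a-b)=\sum_{k<n}(m_k-m_{k+1})S_k\ge0\quad\text{for every nonincreasing }m.\tag{2.1}$$

Taking $m=b$ yields

$$\|a-\lambda(X)\|^2\le V(X).\tag{2.2}$$

We call $M\in\mathcal S^n$ *normal at* $X\in\mathcal K(a)$ if $\langle M,Z-X\rangle\le0$ for all $Z\in\mathcal K(a)$.

**Lemma 2.1.** *Let $M$ be normal at $X$, and let $b=\lambda(X)$ and $m=\lambda(M)$. There is an orthonormal basis $q_1,\dots,q_n$ with $Xq_j=b_jq_j$ and $Mq_j=m_jq_j$. Moreover, $m_k=m_{k+1}$ whenever $S_k>0$.*

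*Proof.* Fan's inequality states that $\langle M,X\rangle\le m^Tb$, with equality exactly when such a basis exists [13]. Normality gives $m^Ta\le\langle M,X\rangle$. Hence equality holds both in Fan's inequality and in (2.1). □

The next lemma will let us sum estimates over different scales of the spectrum. It is proved in the Appendix.

**Lemma 2.2.** *Let $\xi$ be a finite measure on $\Re$. Let $J$ range over finitely many intervals of positive length with disjoint interiors, and define $\phi_J\ge0$ by*

$$\phi_J^2:=\int\big(|J|+\operatorname{dist}(x,J)\big)^{-2}\,d\xi(x).$$

*Then $\sum_{J:\,\phi_J\ge\kappa}|J|^2\phi_J\lesssim\xi(\Re)/\kappa$ for every $\kappa>0$.*

## 3 Exact penalty reformulation

In this section we show that $V$ is small at second-order stationary points of its small perturbations. The error bound and the exactness of (1.2) both follow from this.

### 3.1 An estimate at second-order points

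Fix $X\in\mathcal K(a)$, a matrix $M$ normal at $X$, and a tolerance $\sigma\in[0,1/2]$. Positive $\sigma$ is needed only in Section 5. Take $b_j,m_j,q_j$ from Lemma 2.1, and let $q_{ij}$ be the $i$th entry of $q_j$. Suppose that

$$T:=M-X=\operatorname{Diag}(y)-E\tag{3.1}$$

for some $y\in\Re^n$ and $E\in\mathcal S^n$. With $\theta_j:=m_j-b_j$, we have $Tq_j=\theta_jq_j$. Therefore

$$e_j^2:=\|Eq_j\|^2=\sum_i(y_i-\theta_j)^2q_{ij}^2,\qquad\sum_je_j^2=\|E\|^2.\tag{3.2}$$

**Definition 3.1** (block and window)**.** *An index $k\in\{0,\dots,n\}$ is a cut if $S_k\le\sigma$. Consecutive cuts $k<k'$ define the block $\{k+1,\dots,k'\}$. Its window is*

$$\mathcal I:=\{j:\alpha<b_j<\beta\},\qquad\text{where }\ \alpha:=a_{k'}+2\sigma,\quad\beta:=a_{k+1}-2\sigma.$$

The identity $b_j=a_j-S_j+S_{j-1}$ shows that

$$b_j\ge\beta+\sigma\ \ (j\le k),\qquad b_j\le\alpha-\sigma\ \ (j>k'),\qquad\alpha-3\sigma\le b_j\le\beta+3\sigma\ \ (k<j\le k').\tag{3.3}$$

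So the window lies in its block, and the intervals $(\alpha,\beta)$ of different blocks are disjoint. By Lemma 2.1, $m_j$ is constant on each block. Hence

$$|\theta_j-\theta_l|=|b_j-b_l|,\qquad j,l\in\mathcal I.\tag{3.4}$$

**Definition 3.2** (admissible pair)**.** *Given a window, let $P:=\sum_{j\in\mathcal I}q_jq_j^T$. A symmetric $U$ and a skew-symmetric $A$ form an admissible pair if*

$$U=PUP,\qquad PAP=(I-P)A(I-P)=0,\qquad\operatorname{diag}(U+[A,X])=0.$$

*For such a pair, let*

$$Q(U,A):=\tfrac12\|U\|^2-\tfrac1{24}\|[A,X]\|^2-\langle[A,T],[A,X]\rangle-\sigma^2\|A\|^2.$$

A pair with $Q>0$ gives a direction of negative curvature, in the following sense.

**Lemma 3.1.** *Let $(U,A)$ be admissible with $\|U\|^2+\|A\|^2=1$, and put $X(\tau):=\exp(\tau A)(X+\tau U)\exp(-\tau A)$.*

*(i) $X(\tau)\in\mathcal K(a)$ for all sufficiently small $|\tau|$, and also for all $|\tau|\le\sigma/\sqrt n$.*

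*(ii) Let $\Phi(Z)$ be $V(Z)+\eta\|Z\|^2+\nu\|\operatorname{diag}(Z)\|^2$ plus an affine function, where $0\le\eta\le1/24$. Put $R:=M+\frac12\nabla\Phi(X)$. Then the coefficient of $\tau^2$ in $\Phi(X(\tau))$ is at most $-Q(U,A)-\sigma^2+6\|R\|$.*

*Proof.* (i) We have $\operatorname{tr}U=\operatorname{tr}(U+[A,X])=0$. Adding $\tau U$ moves only the eigenvalues in the window, each by at most $|\tau|$, and preserves their sum. By (3.3), they do not cross eigenvalues outside the block. Thus only the $S_i$ with $k<i<k'$ change. These exceed $\sigma$ and change by at most $\sqrt n|\tau|$.

(ii) We have $X(\tau)=X+\tau Z_1+\tau^2Z_2+O(\tau^3)$, where

$$Z_1=U+[A,X],\qquad Z_2=[A,U]+\tfrac12[A,[A,X]],\qquad\|Z_2\|\le3.$$

Also $V(X(\tau))=V(X+\tau U)$, $\operatorname{diag}(Z_1)=0$ and $\nabla(\Phi-V)(X)=2(R-T)$. The coefficient is therefore

$$-\|U\|^2+\eta\big(\|U\|^2+\|[A,X]\|^2\big)+2\langle R-T,Z_2\rangle.$$

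Since $T$ commutes with $P$, we have $\langle T,[A,U]\rangle=0$. Hence $-2\langle T,Z_2\rangle=\langle[A,T],[A,X]\rangle$. The claim follows because $\frac12-\frac1{24}\ge\sigma^2$. □

For a block with $\ell:=\beta-\alpha>0$, define

$$t_j:=\min\{b_j-\alpha,\beta-b_j\}\quad(j\in\mathcal I),\qquad\rho^2:=\sum_{j\in\mathcal I}e_j^2+\sigma(k'-k).$$

For $w>0$, define

$$N(w)^2:=\sum_{l\notin\mathcal I}\omega_l^2e_l^2,\qquad\omega_l:=\frac{w}{w+\operatorname{dist}(b_l,[\alpha,\beta])}.$$

The following lemma is the main step.

**Lemma 3.2.** *Suppose that $Q\le0$ on the admissible pairs of this window. Let $s>0$ and $0<w\le\ell$. Let weights $g_j$, $j\in\mathcal I$, satisfy $0\le g_j\le\min\{t_j,s,w\}$ and $\sum_jg_j=2s$.*

*(i) We have $s\lesssim\rho+N(w)$.*

*(ii) Suppose also that $\mathcal I$ is partitioned into sets $\mathcal I_1,\mathcal I_2$ of weight $s$ each, with $|b_j-b_l|\ge w$ for $j\in\mathcal I_1$ and $l\in\mathcal I_2$. If $s\le w$ and $N(w)\le w$, then $sw\lesssim\rho^2$.*

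*Proof.* Let $\Gamma$ be a random symmetric matrix indexed by $\mathcal I$, to be chosen below. Put

$$G:=\sum_{j\in\mathcal I}g_jq_jq_j^T,\qquad H:=\sum_{j,l\in\mathcal I}\sqrt{g_jg_l}\,\Gamma_{jl}\,q_jq_l^T,\qquad Z:=H-DG-GD.$$

Here $D$ is diagonal with $D_{ii}:=H_{ii}/(2G_{ii})$. If $G_{ii}=0$, then $H_{ii}=0$ and we set $D_{ii}:=0$.

By construction, $\operatorname{diag}(Z)=0$ and $(I-P)Z(I-P)=0$. Hence $Z=U+[A,X]$ for the admissible pair given by

$$U=PZP,\qquad q_j^TAq_l=\frac{g_j\,q_j^TDq_l}{b_j-b_l}\quad(j\in\mathcal I,\ l\notin\mathcal I).$$

For these $j,l$ we have $|b_j-b_l|\ge g_j+\operatorname{dist}(b_l,[\alpha,\beta])$. So $g_j/|b_j-b_l|\le\omega_l\le1$, and

$$\|A\|^2\le2\sum_{j\in\mathcal I}\|Dq_j\|^2,\qquad\|[A,X]\|^2\le2\|DG\|^2\le2s\sum_{j\in\mathcal I}g_j\|Dq_j\|^2.$$

Since $D$ commutes with $\operatorname{Diag}(y)$, relation (3.1) gives

$$(\theta_l-\theta_j)\,q_l^TDq_j=q_l^T(DE-ED)q_j.$$

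The multiplier $y$ does not appear on the right. Using the Cauchy–Schwarz inequality in $l$, we obtain

$$\begin{aligned}\langle[A,T],[A,X]\rangle&=2\sum_{j\in\mathcal I}\sum_{l\notin\mathcal I}g_j^2(q_l^TDq_j)^2\,\frac{\theta_j-\theta_l}{b_j-b_l}\\&\le2\sum_{j\in\mathcal I}g_j\|Dq_j\|\big(\|DEq_j\|+N(w)\|Dq_j\|\big).\end{aligned}$$

Both choices of $\Gamma$ below satisfy $\mathbb E\,D_{ii}^2\le1/2$. Put

$$\Delta:=\mathbb E\sum_jg_j\|Dq_j\|^2=\sum_iG_{ii}\,\mathbb E\,D_{ii}^2.$$

Take expectations in $Q(U,A)\le0$ and use $\mathbb E\sum_jg_j\|DEq_j\|^2\le s\rho^2/2$. This gives

$$\mathbb E\|U\|^2\le\tfrac16s\Delta+3\rho\sqrt{s\Delta}+4N(w)\Delta+2\sigma^2|\mathcal I|.\tag{3.5}$$

(i) Let $\Gamma_{jl}$, $j\le l$, be independent centered Gaussians, of variance $1$ for $j<l$ and $2$ for $j=l$. Then

$$\mathbb E\,H_{ii}^2=2G_{ii}^2,\qquad\mathbb E\,[H_{ii}(GH)_{ii}]=2G_{ii}(G^2)_{ii},\qquad\mathbb E\|H\|^2=4s^2+\|G\|^2.$$

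It follows that $\Delta=s$ and $\mathbb E\langle H,U\rangle=\mathbb E\langle H,Z\rangle=4s^2-\|G\|^2$. Since $\|G\|^2\le2s^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\|U\|^2\ge\frac{(2s^2)^2}{6s^2}=\frac23s^2.$$

Now (3.5) yields $s^2/2\le3\rho s+4N(w)s+2\rho^2$, which proves (i).

(ii) Let $\Gamma_{jl}=\Gamma_{lj}$ be independent standard Gaussians for $j\in\mathcal I_1$, $l\in\mathcal I_2$, and let the other entries vanish. Put $u_i:=\sum_{j\in\mathcal I_1}g_jq_{ij}^2$ and $v_i:=\sum_{j\in\mathcal I_2}g_jq_{ij}^2$. Then

$$\mathbb E\|H\|^2=2s^2,\qquad \mathbb E\,D_{ii}^2=\frac{u_iv_i}{(u_i+v_i)^2}\le\frac14,$$

where the fraction is read as $0$ if $G_{ii}=0$.

By (3.4), each $y_i$ has distance at least $w/2$ from all $\theta_j$ with $j\in\mathcal I_1$, or from all $\theta_j$ with $j\in\mathcal I_2$. Hence (3.2) gives

$$\Delta\le\sum_i\min\{u_i,v_i\}\le\frac4{w^2}\sum_{j\in\mathcal I}g_je_j^2\le\frac{4s\rho^2}{w^2}.$$

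Moreover, $\mathbb E\|U\|^2\ge\frac12\mathbb E\|H\|^2-4\,\mathbb E\|DG\|^2\ge s^2-4s\Delta$. Substituting these bounds in (3.5) and using $s,N(w)\le w$, we get

$$s^2\lesssim s\rho^2/w+\sigma^2|\mathcal I|.$$

Since $w\le1$, it follows that $sw\lesssim\rho^2+\sigma|\mathcal I|\lesssim\rho^2$. □

**Proposition 3.1.** *There is an absolute constant $c_0\ge3$ with the following property. If (3.1) holds and $Q\le0$ on the admissible pairs of every window, then*

$$V(X)\le c_0\big(\|E\|^2+n\sigma\big).$$

*Proof.* We bound the contribution $\sum_{k<j\le k'}(a_j^2-b_j^2)$ of each block. If $\beta\le\alpha$, then (3.3) shows that it is $O(\sigma(k'-k))$. Suppose now that $\ell=\beta-\alpha>0$.

Let $\pi$ be the $\ell$-periodic function equal to $x(\ell-x)$ on $[0,\ell]$. It is even and $\ell$-Lipschitz. It is also subadditive: for $x,x'\in[0,\ell]$, use concavity if $x+x'\le\ell$, and otherwise pass to $\ell-x$ and $\ell-x'$. Let $t_-$ be the sum of the $t_j$ with $b_j\le(\alpha+\beta)/2$, and let $t_+$ be the sum of the other $t_j$.

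Project the $a_j,b_j$ of the block onto $[\alpha,\beta]$, obtaining $\hat a_j,\hat b_j$. Each moves by at most $3\sigma$, so $\sum(\hat a_j-\hat b_j)=O(\sigma(k'-k))$. Up to an error of this order, the contribution of the block equals

$$\sum\pi(\hat b_j-\alpha)-\sum\pi(\hat a_j-\alpha).$$

Also $\sum(\hat b_j-\alpha)\equiv t_--t_+\pmod\ell$. By subadditivity, the contribution is at most

$$v+O(\sigma(k'-k)),\qquad v:=\sum_{j\in\mathcal I}\pi(t_j)-\pi(t_--t_+).$$

If $|\mathcal I|\le1$, then $v=0$. Otherwise let $t^*=t_{j^*}$ be the largest $t_j$, and let $t':=\sum_{j\ne j^*}t_j$. The Lipschitz property of $\pi$ and a direct expansion give, respectively,

$$v\le2\ell t',\qquad\text{and}\qquad v\le2\ell\min\{t_-,t_+\}+2t^*t'+t'^2\ \ \text{ if }t'\le\ell/4.\tag{3.6}$$

Call a quantity *controlled* if it is $\lesssim\rho^2$, or if it is $\lesssim wN(w)$ for some $w\in(0,\ell]$ with $w\lesssim N(w)$. In Lemma 3.2(ii), the product $sw$ is controlled even when $N(w)>w$, because then $sw\le wN(w)$. We apply Lemma 3.2 three times.

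1) Take $g_{j^*}=\min\{t^*,t'\}$, $g_j=t_j$ for $j\ne j^*$, and $w=\min\{t',\ell\}$. Part (i) gives $t'\lesssim\rho+N(w)$. If $N(w)\le\rho$, then $wt'\lesssim\rho^2$. Otherwise $w\le t'\lesssim N(w)$. In both cases $t'\min\{t',\ell\}$ is controlled.

2) Suppose that $t'\le\ell/4$ and $s:=\min\{t_-,t_+\}>0$. Split $\mathcal I$ at $(\alpha+\beta)/2$, and scale the $t_j$ on each side to have sum $s$. The two sides are at distance at least $w:=\ell/4$, and $s\le t'\le w$. By part (ii), $\ell\min\{t_-,t_+\}$ is controlled.

3) Suppose that $t^*\ge2t'$. Take $\mathcal I_1=\{j^*\}$, the weights from 1), $s=t'$ and $w=t^*/2$. For $l\ne j^*$ we have $|b_{j^*}-b_l|\ge t^*-t_l\ge w$. By part (ii), $t^*t'$ is controlled. If instead $t^*<2t'$, then $t^*t'\le2t'^2$.

By (3.6), $v$ is controlled.

It remains to sum over the blocks. The terms $\rho^2$ and the errors $O(\sigma(k'-k))$ add up to $O(\|E\|^2+n\sigma)$. For the terms $wN(w)$, let $\xi$ put mass $e_l^2$ at $b_l$ for each $l$. One of the two intervals $J=[\alpha,\alpha+w]$ and $J=[\beta-w,\beta]$ satisfies $N(w)\le\sqrt2\,w\phi_J$. For this $J$,

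$$\phi_J\gtrsim1,\qquad wN(w)\lesssim|J|^2\phi_J.$$

The intervals chosen for different blocks have disjoint interiors. By Lemma 2.2, these terms add up to $O(\|E\|^2)$. □

### 3.2 Error bound and exactness

We now impose the diagonal constraint. No constraint qualification is needed.

**Lemma 3.3.** *Let $0\le\eta\le1/48$ and $E\in\mathcal S^n$. Suppose that $X$ is a local minimizer of*

$$V(Z)+2\langle E,Z\rangle+\eta\|Z-X\|^2$$

*over $\{Z\in\mathcal K(a):\operatorname{diag}(Z)=\operatorname{diag}(X)\}$. Then $V(X)\le c_0\|E\|^2$.*

*Proof.* Raise $\eta$ to $1/24$. Then $X$ is the unique constrained minimizer in some closed ball around $X$. Add $\nu\|\operatorname{diag}(Z-X)\|^2$ to the objective and call the result $\Phi_\nu$. Let $X_\nu$ minimize $\Phi_\nu$ over the intersection of $\mathcal K(a)$ with the ball.

By compactness and uniqueness, $X_\nu\to X$ as $\nu\to\infty$. So for large $\nu$, $X_\nu$ is a local minimizer of $\Phi_\nu$ on $\mathcal K(a)$. Then $M:=-\frac12\nabla\Phi_\nu(X_\nu)$ is normal at $X_\nu$, and (3.1) holds there with $E+(X_\nu-X)/24$ in place of $E$. Lemma 3.1 with $\sigma=0$ and $R=0$ shows that $Q\le0$ on all admissible pairs. Apply Proposition 3.1 and let $\nu\to\infty$. □

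**Theorem 3.1.** *Let $c_1:=36c_0$. For every $X\in\mathcal K(a)$ there is $Y\in\Omega(a,\operatorname{diag}(X))$ with*

$$\|Y-X\|^2\le c_1\big(\|a\|^2-\|X\|^2\big).\tag{3.7}$$

*Proof.* Put $\eta:=1/(16c_0)$ and $X^0:=X$. Let $X^{k+1}$ minimize $V(Z)+\eta\|Z-X^k\|^2$ over the matrices in $\mathcal K(a)$ with the diagonal of $X$. Comparison with $Z=X^k$ gives

$$\eta\|X^{k+1}-X^k\|^2\le V(X^k).$$

Lemma 3.3 applies at $X^{k+1}$ with $E=\eta(X^{k+1}-X^k)$. Hence

$$V(X^{k+1})\le c_0\eta V(X^k)=V(X^k)/16.$$

The steps thus have total length at most $\frac{16}3\sqrt{c_0V(X)}$. Their limit $Y$ has $V(Y)=0$, so $\lambda(Y)=a$ by (2.2). □

**Remark 3.1.** If $X=\operatorname{Diag}(d)$ with $d\prec a$, then every $Y\in\Omega(a,d)$ satisfies $\|Y-X\|^2=V(X)$. So Theorem 3.1 contains Horn's existence theorem, and (3.7) is sharp up to the constant for every pair $d\prec a$. By shifting and scaling, (3.7) holds for every nonincreasing $a\in\Re^n$.

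**Theorem 3.2.** *Let $\mu>\max\{\sqrt{c_1}L_f,\,24L_{\nabla f}\}$. Then $(X,a)$ is a local minimizer of (1.2) if and only if $a=\lambda(X)$ and $X$ is a local minimizer of (1.1). The same equivalence holds for global minimizers.*

*Proof.* Let $(X,a)$ be a local minimizer of (1.2), and suppose that $v:=V(X,a)>0$. Put $\gamma:=\mu(1+1/(2\sqrt v))$. By concavity of the square root,

$$F_\mu(Z,a)-F_\mu(X,a)\le\langle\nabla f(X),Z-X\rangle+\tfrac12L_{\nabla f}\|Z-X\|^2+\gamma\,(V(Z,a)-v).$$

So Lemma 3.3 applies with $E=\nabla f(X)/(2\gamma)$ and $\eta=L_{\nabla f}/(2\gamma)\le1/48$. It gives $v\le c_0L_f^2v/\mu^2<v$, a contradiction. Hence $a=\lambda(X)$. Since $\lambda(\cdot)$ is continuous and $F_\mu(Z,\lambda(Z))=f(Z)$, the matrix $X$ is a local minimizer of (1.1). It is a global one if $(X,a)$ is.

The converse is the usual error bound argument, as in [14, Theorems 3.1 and 3.2]. Let $X^*$ be a local minimizer of (1.1), and let $(X,a)$ be feasible for (1.2). The matrix $Y$ from Theorem 3.1 is feasible for (1.1), and

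$$F_\mu(X,a)\ge f(X)+L_f\|Y-X\|\ge f(Y).$$

As $(X,a)\to(X^*,\lambda(X^*))$ we have $Y\to X^*$, so eventually $f(Y)\ge f(X^*)$. If $X^*$ is a global minimizer, the last inequality always holds. □

## 4 An error bound on the semidefinite box

In this section both the spectrum and the diagonal of $X$ may be wrong, and $\lambda(X)$ need not be majorized by $a$.

**Theorem 4.1.** *Let $d\prec a$. For every $X\in\mathcal C$ there is $Y\in\Omega(a,d)$ with*

$$\|Y-X\|^2\lesssim\|\lambda(X)-a\|_1+\|\operatorname{diag}(X)-d\|_1.$$

*Proof.* Replace the eigenvalues of $X$ by $a$. The squared norm of this change and the $\ell_1$ norm of its diagonal are both at most $\|\lambda(X)-a\|_1$. So we may assume that $\lambda(X)=a$.

Put $\delta:=\|\operatorname{diag}(X)-d\|_1$. It suffices to find $X'$ with

$$\lambda(X')=a,\qquad\|X'-X\|^2\lesssim\delta,\qquad\|\operatorname{diag}(X')-d\|_1\le\tfrac23\delta.\tag{4.1}$$

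Indeed, iterating (4.1) gives a convergent sequence of total length $O(\sqrt\delta)$.

Let $Z$ minimize the convex function $\|Z-X\|^2+V(Z)+6\|\operatorname{diag}(Z)-d\|_1$ over $\mathcal K(a)$. Put $\delta':=\|\operatorname{diag}(Z)-d\|_1$. Comparison with $X$ gives

$$\|Z-X\|^2+V(Z)\le6(\delta-\delta').\tag{4.2}$$

By optimality, $M:=X+\operatorname{Diag}(y)$ is normal at $Z$ for some $y$ with $y_i=3$ when $Z_{ii}<d_i$ and $y_i=-3$ when $Z_{ii}>d_i$. Thus (3.1) holds at $Z$ with $E=Z-X$. We use $b_j,m_j,q_j,\theta_j$ for this point.

The sequence $\zeta_j:=m_j-2b_j$ satisfies $\sum_j(\zeta_{j+1}-\zeta_j)_+\le2$. Remove the intervals $(\zeta_j,\zeta_{j+1}]$ from $(-3,2)$. What remains has measure at least $3$. For each remaining $u$ there is $k\in\{0,\dots,n\}$ such that $\zeta_j\ge u$ exactly when $j\le k$. Put

$$z:=u+a_k\in(-3,3),\qquad\text{where }a_0:=1.$$

The map $u\mapsto z$ is increasing and piecewise a translation. So these $z$ also form a set of measure at least $3$.

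Fix such a $u$. If $0<k<n$, then $\zeta_k>\zeta_{k+1}$, so $m_k>m_{k+1}$. Hence $S_k=0$ in all cases. It follows that $b_j\ge a_k$ for $j\le k$ and $b_j\le a_k$ for $j>k$. Since $\theta_j=\zeta_j+b_j$, we obtain

$$0\le b_j-a_k\le\theta_j-z\quad(j\le k),\qquad0\le a_k-b_j\le z-\theta_j\quad(j>k).\tag{4.3}$$

Let $\mathcal P:=\{i:y_i>z\}$. This set contains every $i$ with $Z_{ii}<d_i$ and no $i$ with $Z_{ii}>d_i$. As $\operatorname{tr}Z=\sum_id_i$, we have $\sum_{i\in\mathcal P}(d_i-Z_{ii})=\delta'/2$. From $d\prec a$ and $S_k=0$,

$$\sum_{i\in\mathcal P}(d_i-a_k)\le\sum_j(a_j-a_k)_+=\sum_{j\le k}(b_j-a_k).$$

Subtract $\sum_{i\in\mathcal P}(Z_{ii}-a_k)=\sum_j(b_j-a_k)\sum_{i\in\mathcal P}q_{ij}^2$ and use (4.3). This gives

$$\frac{\delta'}2\le\sum_{i,j}q_{ij}^2\,|\theta_j-z|\;\mathbf 1\{z\text{ lies between }y_i\text{ and }\theta_j\}.$$

Integrating over $z$ and applying (3.2) and (4.2), we get

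$$\tfrac32\delta'\le\tfrac12\|E\|^2\le3(\delta-\delta').$$

Thus $\delta'\le2\delta/3$. Theorem 3.1 applied to $Z$, together with (4.2), now gives (4.1). □

## 5 A penalty method for the nearest matrix problem

In this section $f(X)=\|X-C\|^2$ for a given $C\in\mathcal S^n$, and $v^*$ is the optimal value of (1.1). Consider the relaxation

$$v_{\rm rel}:=\min\big\{\|a\|^2-2\langle C,X\rangle+\|C\|^2:\ \lambda(X)\prec a,\ a\in\Lambda,\ \operatorname{diag}(X)\in\mathcal D\big\}.\tag{5.1}$$

Sums of largest eigenvalues are convex, so (5.1) is a convex program when $\Lambda$ and $\mathcal D$ are convex. For a rank constraint it is closely related to the convex envelope relaxation in [8].

**Theorem 5.1.** *We have $v_{\rm rel}\le v^*\le(1+c_1)\,v_{\rm rel}$.*

*Proof.* The objective of (5.1) equals $\|X-C\|^2+V(X,a)$, which gives the first inequality. For the second, apply Theorem 3.1 to a solution $(X,a)$ of (5.1). The Cauchy–Schwarz inequality gives

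$$\|Y-C\|^2\le\big(\|X-C\|+\sqrt{c_1V(X,a)}\big)^2\le(1+c_1)v_{\rm rel}.\qquad\square$$

The proof of Theorem 3.1 uses global minimizers of nonconvex subproblems. Proposition 3.1 needs only approximate second-order points, and these can be computed.

---

**Algorithm 1** A penalty method for rounding $B\in\mathcal K(a)$

**Initialization.** Given $\epsilon\in(0,1)$, set

$$\eta=\frac1{16c_0},\quad\nu=\frac{16n}{\epsilon^2},\quad L=2\nu+4,\quad\sigma=\frac{\epsilon^2}{64c_0n},\quad\tau_0=\frac{\sigma^2}{c_2L\sqrt n},$$

where $c_2\ge1$ is a sufficiently large absolute constant. Set $B^0=B$ and $k=0$.

**Step 1.** If $V(B^k)\le\epsilon^2/4$, replace the ordered eigenvalues of $B^k$ by $a$ and return the resulting matrix $Y$.

**Step 2.** Let $\Phi(Z):=V(Z)+\eta\|Z-B^k\|^2+\nu\|\operatorname{diag}(Z-B^k)\|^2$, and set $Z=B^k$.

- **(2a)** Let $X$ be the projection of $Z-\nabla\Phi(Z)/L$ onto $\mathcal K(a)$. If $L\|X-Z\|>\sigma^2/12$, set $Z\leftarrow X$ and repeat (2a).
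- **(2b)** Put $M=\frac12(L(Z-X)-\nabla\Phi(Z))$. Look for an admissible pair at $X$, in any window, with $\|U\|^2+\|A\|^2=1$ and $Q(U,A)>0$. If one exists, let $Z$ be whichever of $X(\pm\tau_0)$ has the smaller value of $\Phi$, and return to (2a).

**Step 3.** Set $B^{k+1}=X$, increase $k$ by one, and return to Step 1.

---

The projection in (2a) takes an eigenvalue decomposition and an isotonic regression. The search in (2b) is an eigenvalue problem for a quadratic form on a space of dimension at most $n^2$. We assume that these operations and the matrix exponential are exact.

**Theorem 5.2.** *Algorithm 1 stops after $O(n^{10}\epsilon^{-16})$ executions of (2a) and (2b). Its output satisfies*

$$\lambda(Y)=a,\qquad\|\operatorname{diag}(Y-B)\|\le\epsilon,\qquad\|Y-B\|^2\le81c_0V(B).$$

*If $(B,a)$ solves (5.1), then $\|Y-C\|^2\le(1+81c_0)v^*$, and $Y$ is within distance $O(n^{1/4}\epsilon^{1/2})$ of the feasible set of (1.1).*

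*Proof.* The gradient of $\Phi$ is $L$-Lipschitz, so (2a) decreases $\Phi$ by at least $\frac L2\|X-Z\|^2$. In (2b), $M$ is normal at $X$, and $R:=M+\frac12\nabla\Phi(X)$ satisfies $\|R\|\le L\|X-Z\|\le\sigma^2/12$.

Suppose that (2b) finds a pair. By Lemma 3.1, $X(\pm\tau_0)\in\mathcal K(a)$, and the coefficient of $\tau^2$ in $\Phi(X(\tau))$ is at most $-\sigma^2/2$. For $|\tau|\le1$, the first three derivatives of $X(\tau)$ have norm $O(1)$, and $\|\nabla\Phi(X(\tau))\|\lesssim L\sqrt n$. So the third derivative of $\Phi(X(\tau))$ is $O(L\sqrt n)$. One of the two signs makes the linear term nonpositive. For large $c_2$, the step therefore decreases $\Phi$ by at least $\sigma^2\tau_0^2/4$.

Thus each return to (2a) decreases $\Phi$ by $\gtrsim\sigma^6/(nL^2)$. Since $\Phi\ge0$ on $\mathcal K(a)$, Step 2 terminates, with $\Phi(X)\le V(B^k)$.

At that point (3.1) holds with $E=\eta(X-B^k)-R$. Proposition 3.1 and $V(B^k)>\epsilon^2/4$ give

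$$V(B^{k+1})\le2c_0\eta V(B^k)+2c_0n\sigma=\tfrac18V(B^k)+\tfrac1{32}\epsilon^2\le\tfrac14V(B^k).$$

Hence $\sum_kV(B^k)\le2n$, and the number of executions is $O(n^2L^2/\sigma^6)=O(n^{10}\epsilon^{-16})$.

From $\Phi(B^{k+1})\le V(B^k)$ we obtain

$$\sum_k\|B^{k+1}-B^k\|\le8\sqrt{c_0V(B)},\qquad\sum_k\|\operatorname{diag}(B^{k+1}-B^k)\|\le2\sqrt{n/\nu}=\epsilon/2.$$

By (2.2), the final replacement moves the matrix by at most $\min\{\epsilon/2,\sqrt{V(B)}\}$. This proves the three stated properties. The last assertions follow from the computation in Theorem 5.1 and from Theorem 4.1 with $d=\operatorname{diag}(B)$. □

## 6 Applications

### 6.1 Correlation matrices

Take $\mathcal D=\{(1/n,\dots,1/n)\}$, so that $nX$ is a correlation matrix. Each of the following requirements is nonconvex in $X$ in general, but defines a polyhedral set $\Lambda$:

- a prescribed spectrum;
- a gap $\lambda_r-\lambda_{r+1}\ge\gamma$;
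- a lower bound on the explained variance $\lambda_1+\dots+\lambda_r$;
- equality of the last $n-r$ eigenvalues;
- a rank bound together with an upper bound on $\lambda_1$.

Theorems 5.1 and 5.2 apply to every feasible combination of these, with the same constants.

The penalty of [14] is also covered. Let $X\in\mathcal C$ have $\operatorname{tr}X\le r$. Put $a_j=\max\{\lambda_j(X),\tau\}$ for $j\le r$ and $a_j=0$ for $j>r$, with $\tau\in[0,1]$ chosen to preserve the trace. Then $\lambda(X)\prec a$ and $V(X,a)\le2\sum_{i>r}\lambda_i(X)$. By Theorem 3.1, some $Y\in\mathcal C$ with rank at most $r$ and the diagonal of $X$ satisfies

$$\|Y-X\|\le\sqrt{2c_1}\sum_{i>r}\lambda_i^p(X),\qquad0<p\le\tfrac12.\tag{6.1}$$

### 6.2 Equal-norm Parseval frames

Let $0<\epsilon<1$. Suppose that $W\in\Re^{n\times r}$ satisfies $(1-\epsilon)I\preceq W^TW\preceq(1+\epsilon)I$, and that its squared row norms are within $\epsilon r/n$ of $r/n$. Its polar factor $W_0$ satisfies $\|W-W_0\|^2\le\epsilon^2r$. The diagonal of $W_0W_0^T$ is within $2\epsilon r$ of $(r/n,\dots,r/n)$ in the $\ell_1$ norm.

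Theorem 4.1 gives a rank-$r$ projection $Y$ with constant diagonal and $\|Y-W_0W_0^T\|^2\lesssim\epsilon r$. Aligning principal vectors gives an orthonormal basis $W_1$ of its range with $\|W_1-W_0\|\le\|Y-W_0W_0^T\|$. The rows of $W_1$ thus form an equal-norm Parseval frame, and

$$\|W_1-W\|^2\lesssim\epsilon r.$$

This is the optimal order in the Paulsen problem; the bound in [9] is $O(\epsilon r^2)$. Optimal bounds were obtained in [18] in certain parameter ranges, and we claim no priority for this special case.

### 6.3 Sharpness of the exponent

The square root is needed even for one fixed instance. Let $a=(1,1,0,0)$ and $d=(\frac12,\frac12,\frac12,\frac12)$. Put

$$u_\pm=(1,\pm1,0,0)^T/\sqrt2,\qquad v_\pm=(0,0,1,\pm1)^T/\sqrt2.$$

For $0<t<1/2$, let $x=\sqrt{1-t}\,u_++\sqrt t\,v_-$ and

$$X_t:=xx^T+(1-t)v_+v_+^T+t\,u_-u_-^T.$$

Then $\operatorname{diag}(X_t)=d$, $\lambda(X_t)=(1,1-t,t,0)$ and $V(X_t)=2t(1-t)$.

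Let $\Pi$ project onto the last two coordinates. Every $Y\in\Omega(a,d)$ satisfies $Y^2=Y$ and $u_+^TYu_++u_-^TYu_-=1$. These relations imply $\|\Pi Yu_+\|=\|\Pi Yu_-\|$. For $X_t$, the two corresponding norms are $\sqrt{t(1-t)}$ and $0$. Hence

$$\|Y-X_t\|^2\ge t(1-t).$$

Letting $t\to0$ shows that the exponents in Theorems 3.1 and 4.1 cannot be improved. It also shows that (6.1) fails for every $p>1/2$, whatever the constant.

## A Appendix

**Proof of Lemma 2.2.** For $k\ge0$, let $J^k:=\{x:\operatorname{dist}(x,J)\le2^k|J|\}$. Then

$$\phi_J^2\le\sum_{k\ge0}4^{1-k}\,\xi(J^k)/|J|^2.$$

So if $\phi_J\ge\kappa$, there is some $k$ with

$$\xi(J^k)\ge3^k\kappa^2|J|^2/16.\tag{A.1}$$

Fix $k$. Go through the intervals satisfying (A.1) in order of decreasing length, and select $J$ if $J^k$ misses the enlargements of all intervals selected so far. Every interval $J'$ satisfying (A.1) can then be assigned to a selected $J$ such that $|J'|\le|J|$ and $J'$ lies in the threefold dilation of $J^k$.

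This dilation has length at most $9\cdot2^k|J|$. Since interiors are disjoint, the intervals assigned to $J$ satisfy

$$\sum|J'|^2\le9\cdot2^k|J|^2\le144\,(2/3)^k\,\xi(J^k)/\kappa^2.$$

The selected sets $J^k$ are disjoint. Summing over them and then over $k$ gives

$$\sum_{J:\,\phi_J\ge\kappa}|J|^2\le432\,\xi(\Re)/\kappa^2.$$

Applying this with $2^i\kappa$ in place of $\kappa$, we conclude that

$$\sum_{J:\,\phi_J\ge\kappa}|J|^2\phi_J\le\sum_{i\ge0}2^{i+1}\kappa\,\frac{432\,\xi(\Re)}{4^i\kappa^2}=\frac{1728\,\xi(\Re)}\kappa.\qquad\square$$
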